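\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large A Short Proof of the Asymptotic Normality of Dual Averaging\\[1mm]
for Stochastic Variational Inequalities}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Yan and Liu build confidence regions for a stochastic variational inequality on a polyhedron from the asymptotic normality of stochastic dual averaging. We give a short, self-contained proof of their limit theorem for the last iterate. Once the active face is identified, the proof consists of one contraction inequality for the distance between the rescaled iterate and its Gaussian limit. It needs no preliminary rate of convergence and no other central limit theorem, and the calmness modulus need only be integrable. The original statement tacitly requires that the iterates converge. We show that this requirement is necessary and that it is met by monotone problems. We also give short proofs for the averaged iterate and for the plug-in and batch-means covariance estimators.

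\section{Introduction}

Let $\C\subset\R^n$ be a polyhedron, $\xi$ a random vector, and $F$ a measurable $\R^n$-valued map with mean $f(x)=\E F(x,\xi)$. The stochastic variational inequality problem (SVIP) asks for $x^*\in\C$ with
\begin{equation}\label{svi}
\ip{f(x^*)}{x-x^*}\ge0\qquad\text{for all }x\in\C .
\end{equation}
Confidence regions for $x^*$ can be based on sample average approximation \cite{LB} or on stochastic approximation (SA). The second route rests on limit theorems that go back to Chung \cite{Chung}, Fabian \cite{Fabian}, and Polyak and Juditsky \cite{PJ}. For convex optimization over a polyhedron, Duchi and Ruan \cite{DR} prove that the averaged iterates of a stochastic version of Nesterov's dual averaging \cite{Nesterov} (SDA) are asymptotically normal. Averaged iterates of projected methods are treated in \cite{DDJ,Jiang}.

Yan and Liu \cite{YL} apply SDA to (\ref{svi}). They take the averaged limit from \cite{DR}, and their main new limit theorem \cite[Theorem 2.3]{YL} concerns the last iterate. Its proof imports convergence and identification of the active constraints from \cite{DR}. It then establishes an almost sure rate in order to discard the nonlinear remainder and, following \cite{Zhao}, applies a central limit theorem for linear SA \cite[Theorem 3.3.1]{ChenBook}.

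Other proofs of last-iterate normality, written for unconstrained SA, also go through several stages. Fabian \cite{Fabian} treats a linear recursion by characteristic functions and couples it to the given one. In Renlund's one-dimensional account \cite{Renlund} this takes four scalar recursions: for a Gaussian variance, for the characteristic function, for a second moment, and for the coupling error. The recent arguments of Haque et al.\ \cite{Haque} and of Kong and Srikant \cite{KS}, which also give rates, combine a moment bound, a comparison with a linear process, and a normal approximation for matrix-weighted sums.

In this paper one recursion does all of this work. Let $\delta_k$ be the distance from the rescaled (and localized) iterate to the Gaussian limit, measured on test functions with three bounded derivatives. A step of size $\alpha_k$ contracts this distance and almost preserves the Gaussian law. The nonlinear remainder costs a small multiple of the first moment of the rescaled iterate. Since the test functions may grow linearly, \emph{this moment is bounded in terms of $\delta_k$ itself}. We obtain
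\[
\delta_{k+1}\le(1-\mu\alpha_k)\delta_k+\epsilon\,\alpha_k(1+\delta_k)
\]
for large $k$, with $\mu>0$ fixed and $\epsilon$ as small as we please, and the theorem follows. The closest earlier argument is Fabian's, from which we take the ideas of localizing and of bounding a distance between laws recursively. Smooth test functions are the device of Lindeberg and Trotter \cite{Trotter}. Contraction in such metrics is familiar from \cite{NR}, and Gaussian integration by parts from \cite{Stein}. Our contribution is to close the recursion directly for the nonlinear iteration.

Three points in the statements of \cite{YL} need correction. Section 4 has an example for each.
\begin{enumerate}
\item The proofs in \cite{YL} use $x_k\to x^*$ almost surely, citing \cite[Theorem 2]{DR}. That result requires a global growth condition which \cite{YL} does not assume, and convergence can fail. We therefore state it as a hypothesis. Nothing is lost: under the exact assumptions of \cite[Theorem 2.3]{YL}, we prove that its conclusion holds \emph{if and only if} $x_k\to x^*$ almost surely, and that both hold when $f$ is monotone.
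\item The calmness modulus in \cite{YL} has a finite moment of some order $p\ge1$, but the proofs there use $p\ge2$. We prove the last-iterate theorem for $p=1$. The averaged theorem is false for $p=1$, so for it and for the covariance estimators we assume $p\ge2$.
\item The covariance of the averaged limit must be written as in (\ref{Gamma}) below.
\end{enumerate}

Section 2 contains the limit theorems, Section 3 the covariance estimators, and Section 4 the examples. Two elementary lemmas are proved in the Appendix. No result from the SA literature is used without proof.

We write $\|\cdot\|$ for Euclidean and operator norms, $\Pi$ for the projection onto $\C$, $\mathcal N_\C$ for the normal cone, $\operatorname{ri}$ for the relative interior, and $M^\dagger$ for the Moore--Penrose inverse. Also $a\wedge b=\min\{a,b\}$. The letter $K$ denotes a constant that does not depend on time indices and may change from line to line. The relation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

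\section{Asymptotic normality}

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $\alpha_k=\alpha_0k^{-\beta}$ with $\alpha_0>0$ and $0<\beta<1$. Starting from $z_0=0$, SDA computes
\[
x_k=\operatorname*{argmin}_{x\in\C}\Big\{\ip{z_{k-1}}{x}+\tfrac12\|x\|^2\Big\},\qquad
z_k=z_{k-1}+\alpha_kF(x_k,\xi_k).
\]
Write $\C=\{x:Ax\le b,\ Dx\le d\}$, where $Ax^*=b$ and $Dx^*<d$. Let $P$ be the orthogonal projection onto $\T=\ker A$. The following conditions are those of \cite[Assumption 2.1]{YL}.

\begin{assu}\label{A}
Problem (\ref{svi}) has the unique solution $x^*$, and with $H=\nabla f(x^*)$:
\begin{itemize}
\item[(i)] $\|F(x,\xi)-F(x^*,\xi)\|\le L(\xi)\|x-x^*\|$ on $\C$, where $\E L(\xi)^p<\infty$ for some $p\ge1$, and
\[
\|f(x)-f(x^*)-H(x-x^*)\|\le C\|x-x^*\|^2\quad\text{for }x\in\C,\ \|x-x^*\|\le\varepsilon,
\]
for some constants $C,\varepsilon>0$;
\item[(ii)] $-f(x^*)\in\operatorname{ri}\mathcal N_\C(x^*)$;
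\item[(iii)] $\ip{Hx}{x}\ge\mu\|x\|^2$ on $\T$, for some $\mu>0$;
\item[(iv)] $F(x^*,\xi)$ has a finite covariance matrix $\Sigma$.
\end{itemize}
\end{assu}

Put $J=PHP$. By (iii), $\|e^{-tJ}P\|\le e^{-\mu t}$, so we may define
\begin{equation}\label{Sigma}
\tilde\Sigma=\int_0^\infty e^{-tJ}P\Sigma Pe^{-tJ^T}\,dt,\qquad\text{which satisfies}\qquad
J\tilde\Sigma+\tilde\Sigma J^T=P\Sigma P .
\end{equation}
In an orthonormal basis adapted to $\T\oplus\T^\perp$, this is the block matrix of \cite[Theorem 2.3]{YL}.

In all proofs we translate the space so that $x^*=0$. The algorithm then reads
\begin{equation}\label{sda}
x_k=\Pi(y_k),\qquad y_{k+1}=y_k-\alpha_kF(x_k,\xi_k),
\end{equation}
with $y_1$ deterministic. We write $\E_k$ for expectation given $\xi_1,\dots,\xi_{k-1}$. The cone $N=\mathcal N_\C(0)=\{A^T\lambda:\lambda\ge0\}$ spans $\T^\perp$. Throughout, $\rho\in(0,1\wedge\varepsilon]$ is so small that $\|x\|\le\rho$ implies $Dx<d$. The optimality conditions for the projection give
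\begin{equation}\label{kkt}
y_k-x_k\in N\quad\text{and}\quad\ip{y_k-x_k}{x_k}=0\qquad\text{whenever }\|x_k\|\le\rho .
\end{equation}

We first show that SDA identifies the active face. For optimization this is \cite[Theorem 3]{DR}; see also \cite{LW}.

\begin{lema}\label{ident}
Suppose that (i) Assumption \ref{A} holds, (ii) $x_k\to x^*=0$ a.s. Then almost surely $x_k=Py_k$ for all large $k$.
\end{lema}

\begin{proof}
By calmness, Lemma \ref{slln} and the strong law, $\bar F_k=k^{-1}\sum_{j\le k}F(x_j,\xi_j)\to f(0)$ a.s. Now
\[
y_1-y_{k+1}=\sum_{j<k}j(\alpha_j-\alpha_{j+1})\bar F_j+k\alpha_k\bar F_k ,
\]
and the weights are nonnegative with sum $\sigma_k=\sum_{j\le k}\alpha_j\to\infty$. Hence $v_k=(y_k-x_k)/\sigma_{k-1}\to-f(0)\in\operatorname{ri}N$. By (\ref{kkt}), for large $k$ we have $v_k\in\operatorname{ri}N$ and $\ip{v_k}{x_k}=0$. The linear function $\ip{\cdot}{x_k}$ is nonpositive on $N$ and vanishes at a relative interior point, so it vanishes on $N$. Thus $x_k\in\T$, while $y_k-x_k\in\T^\perp$.
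\end{proof}

The iterates therefore eventually follow an unconstrained recursion in $\T$, which we now localize. The vectors $\eta_k=PF(0,\xi_k)$ are iid with mean $Pf(0)=0$ and covariance $P\Sigma P$. For $x\in\T$ let
\[
R(x,\xi)=PF(x,\xi)-PF(0,\xi)-Jx\quad\text{if }\|x\|\le\rho,\qquad R(x,\xi)=0\quad\text{otherwise}.
\]
With $\ell=L+\|J\|$, Assumption \ref{A}(i) gives
\begin{equation}\label{R}
\|R(x,\xi)\|\le\ell(\xi)\,(\|x\|\wedge1),\qquad \|\E R(x,\xi)\|\le C\|x\|\,(\|x\|\wedge\rho).
\end{equation}
Given $m\ge2$, define
\begin{equation}\label{u}
u_m=Px_m,\qquad u_{k+1}=u_k-\alpha_k\big(Ju_k+\eta_k+R(u_k,\xi_k)\big)\quad(k\ge m).
\end{equation}
By induction, each of $y_k,x_k,u_k$ has a finite moment of order $p\wedge2$. Let $\Omega_m$ be the event that $u_k=x_k$ for all $k\ge m$. By (\ref{sda}), it occurs whenever $x_k=Py_k$ and $\|x_k\|\le\rho$ for all $k\ge m$. So under the hypotheses of Lemma \ref{ident}, for each fixed $\rho$,
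\begin{equation}\label{loc}
\Prob(\Omega_m)\to1\qquad(m\to\infty).
\end{equation}

We can now prove the main theorem.

\begin{thm}\label{last}
Suppose that (i) Assumption \ref{A} holds, (ii) $\beta\in(0,1)$, (iii) $x_k\to x^*$ a.s. Then
\begin{equation}\label{clt}
\frac{x_k-x^*}{\sqrt{\alpha_k}}\xrightarrow{d}\mathcal N(0,\tilde\Sigma).
\end{equation}
\end{thm}

\begin{proof}
Put $w_k=u_k/\sqrt{\alpha_{k-1}}$. Then (\ref{u}) becomes
\[
w_{k+1}=B_kw_k-s_k-r_k,\qquad s_k=\sqrt{\alpha_k}\,\eta_k,\quad r_k=\sqrt{\alpha_k}\,R(u_k,\xi_k),
\]
where $B_k=\sqrt{\alpha_{k-1}/\alpha_k}\,(P-\alpha_kJ)$. Since $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$, Assumption \ref{A}(iii) yields
\[
B_k=P-\alpha_kJ+o(\alpha_k),\qquad\|B_k\|\le1-\mu\alpha_k+o(\alpha_k).
\]
Let $\G$ be the set of $C^3$ functions on $\R^n$ whose derivatives of orders one, two and three have norm at most $1$ everywhere, as multilinear forms. For integrable random vectors put
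\[
\dd(X,Y)=\sup_{g\in\G}|\E g(X)-\E g(Y)|<\infty .
\]
Let $Z\sim\mathcal N(0,\tilde\Sigma)$ be independent of the samples, note that $PZ=Z$, and set $\delta_k=\dd(w_k,Z)$. A fixed positive multiple of $\sqrt{1+\|w\|^2}$ belongs to $\G$. Therefore
\begin{equation}\label{moment}
\E\|w_k\|\le\kappa(1+\delta_k),
\end{equation}
with $\kappa$ independent of $k$, $m$ and $\rho$. For large $k$ we pass from $w_{k+1}$ to $Z$ in three steps. All error terms are uniform in $g\in\G$.

\emph{Step 1: remove $r_k$.} By the mean value theorem,
\[
|g(v-s-r)-g(v-s)+\ip{\nabla g(v)}{r}|\le\|r\|\,\big(2\wedge(\|s\|+\|r\|)\big).
\]
Take $(v,s,r)=(B_kw_k,s_k,r_k)$. Since $\xi_k$ is independent of $u_k$, (\ref{R}) gives
\[
\dd(w_{k+1},B_kw_k-s_k)\le\sqrt{\alpha_k}\,\E\|u_k\|\,
\Big(C\rho+\E\big[\ell(\xi_1)\big(2\wedge\sqrt{\alpha_k}(\|\eta_1\|+\ell(\xi_1))\big)\big]\Big).
\]
The last expectation tends to zero by dominated convergence. By (\ref{moment}), the right side is at most $\alpha_k(C\kappa\rho+o(1))(1+\delta_k)$.

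\emph{Step 2: replace $w_k$ by $Z$.} For $j=1,2,3$, the $j$th derivative of $w\mapsto\E g(B_kw-s_k)$ has norm at most $\|B_k\|^j\le\|B_k\|$. As $s_k$ is independent of $w_k$ and of $Z$,
\[
\dd(B_kw_k-s_k,\,B_kZ-s_k)\le\|B_k\|\,\delta_k .
\]

\emph{Step 3: the law of $Z$ is almost invariant.} Write $B_kZ-s_k=Z+h$. Then $\|h\|\le\sqrt{\alpha_k}(\|Z\|+\|\eta_k\|)$ and
\[
\E[h\mid Z]=-\alpha_kJZ+o(\alpha_k)\|Z\|,\qquad
\E[hh^T\mid Z]=\alpha_kP\Sigma P+O(\alpha_k^2)\|Z\|^2 .
\]
The second-order Taylor remainder of $g$ at $Z$ is at most $\|h\|^2\wedge\|h\|^3$, whose mean is $o(\alpha_k)$ by dominated convergence. With $M=\E\nabla^2g(Z)$ we get
\[
\E g(Z+h)-\E g(Z)=\alpha_k\Big(\tfrac12\tr(P\Sigma PM)-\E\ip{JZ}{\nabla g(Z)}\Big)+o(\alpha_k).
\]
Gaussian integration by parts gives $\E\ip{JZ}{\nabla g(Z)}=\tr(J\tilde\Sigma M)$. As $M$ is symmetric, the bracket vanishes by (\ref{Sigma}). Hence $\dd(B_kZ-s_k,Z)=o(\alpha_k)$.

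Adding the three bounds, we obtain
\[
\delta_{k+1}\le(1-\mu\alpha_k)\delta_k+\alpha_k\big(C\kappa\rho+o(1)\big)(1+\delta_k).
\]
If $C\kappa\rho<\mu/2$, Lemma \ref{chung} gives $\limsup\delta_k\le2C\kappa\rho/\mu$. So for $g\in\G$ with $|g|\le1$,
\[
\limsup_{k\to\infty}\big|\E g(x_k/\sqrt{\alpha_{k-1}})-\E g(Z)\big|\le2C\kappa\rho/\mu+2\,\Prob(\Omega_m^c).
\]
Let $m\to\infty$, using (\ref{loc}), and then let $\rho\to0$. Every smooth function of compact support is a multiple of such a $g$, and $\alpha_{k-1}/\alpha_k\to1$. This proves (\ref{clt}).
\end{proof}

The next theorem deals with hypothesis (iii), which \cite{YL} obtains by citation. It uses the supermartingale method of \cite{RS}. The potential $V$ in its proof is the usual one for dual averaging \cite{Nesterov,MS}.

\begin{thm}\label{conv}
Suppose that (i) Assumption \ref{A} holds, (ii) either $\beta\in(\frac23,1)$, or $\beta\in(\frac12,1)$ and $p\ge2$. Then $x_k\to x^*$ a.s.\ in each of the following cases:
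\begin{itemize}
\item[(a)] some subsequence of $\{x_k\}$ converges to $x^*$ in probability;
\item[(b)] $f$ is monotone on $\C$, and either $\C$ is bounded or $p\ge2$.
\end{itemize}
\end{thm}

\begin{proof}
By Assumption \ref{A}(ii), $N$ contains a ball of $\T^\perp$ with center $-f(0)$ and some radius $c>0$. Hence $\ip{f(0)}{x}\ge c\|x-Px\|$ on $\C$. By Assumption \ref{A}(iii), $\ip{Hx}{x}\ge\mu\|x\|^2-K\|x\|\|x-Px\|$. The expansion of $f$ now shows that, for small $\rho$,
\begin{equation}\label{growth}
\ip{f(x)}{x}\ge\tfrac\mu2\|x\|^2\qquad(x\in\C,\ \|x\|\le\rho).
\end{equation}
Write $h=-\alpha_kF(x_k,\xi_k)$.

(a) Suppose $\|x_k\|\le\rho$. Then $\Pi(y_k-x_k)=0$ by (\ref{kkt}), and since $\Pi$ is nonexpansive,
\[
\|x_{k+1}\|=\|\Pi(y_k+h)-\Pi(y_k-x_k)\|\le\|x_k+h\| .
\]
If $p\ge2$, put $\phi_k=\|x_k\|^2$. Then (\ref{growth}) gives $\E_k\phi_{k+1}\le\phi_k+K\alpha_k^2$. Otherwise $\beta>\frac23$, and we put $\phi_k=(\alpha_k+\|x_k\|^2)^{1/2}$. Concavity of the square root, together with $\phi_{k+1}\le\phi_k+\|h\|$, gives
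\[
\phi_{k+1}\le\phi_k+\frac{\ip{x_k}{h}}{\phi_k}+2\Big(\frac{\|h\|^2}{\phi_k}\wedge\|h\|\Big).
\]
By (\ref{growth}), the middle term has conditional mean at most $-\frac\mu2\alpha_k\phi_k+\frac\mu2\alpha_k^{3/2}$. Since $\|h\|\le2\alpha_k\max\{\|F(0,\xi_k)\|,L(\xi_k)\phi_k\}$, the last term is at most
\[
8\alpha_k^{3/2}\|F(0,\xi_k)\|^2+8\alpha_k\phi_kL(\xi_k)\big(1\wedge\alpha_kL(\xi_k)\big).
\]
This has conditional mean $K\alpha_k^{3/2}+o(\alpha_k)\phi_k$, with a deterministic $o(\alpha_k)$. Thus $\E_k\phi_{k+1}\le\phi_k+K\alpha_k^{3/2}$ for large $k$.

In both cases $\phi_k<\rho^2$ implies $\|x_k\|\le\rho$. Hence, for large $k$ and wherever $x_k$ lies, $\psi_k=\phi_k\wedge\rho^2$ satisfies $\E_k\psi_{k+1}\le\psi_k+\gamma_k$ with summable constants $\gamma_k\ge0$. The nonnegative supermartingale $\psi_k+\sum_{j\ge k}\gamma_j$ converges a.s. Along a subsequence it tends to zero in probability, so its limit is zero. Thus $x_k\to0$ a.s.

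(b) Monotonicity along rays from $0$ extends (\ref{growth}) to $\ip{f(x)}{x}\ge\frac\mu2(\|x\|\wedge\rho)^2$ on $\C$. The function $V(y)=\|y\|^2-\|y-\Pi(y)\|^2$ has gradient $2\Pi(y)$ and satisfies $V(y)\ge\|\Pi(y)\|^2$. Therefore
\[
\E V(y_{k+1})\le\E V(y_k)-\mu\alpha_k\E(\|x_k\|\wedge\rho)^2+e_k,\qquad
e_k=2\,\E\big[\|h\|\,(\|h\|\wedge\operatorname{diam}\C)\big].
\]
If $\C$ is bounded, then $e_k=o(\alpha_k)$ by dominated convergence. If $p\ge2$, then $e_k\le K\alpha_k^2(1+\E V(y_k))$. As $\sum\alpha_k^2<\infty$, it follows that $\E V(y_k)$ is bounded, and again $e_k=o(\alpha_k)$. Since $V\ge0$ and $\sum\alpha_k=\infty$, we conclude that $\liminf\E(\|x_k\|\wedge\rho)^2=0$. So (a) applies.
\end{proof}

The hypotheses of \cite[Theorem 2.3]{YL} are Assumption \ref{A}, boundedness of $\C$, and $\beta\in(\frac23,1)$. Its conclusion (\ref{clt}) implies convergence in probability, hence almost sure convergence by Theorem \ref{conv}(a). Thus Theorem \ref{last} covers every instance in which that conclusion is true. By Theorem \ref{conv}(b), this includes all monotone instances.

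We turn to the average $\bar x_k=k^{-1}\sum_{j\le k}x_j$. Here we use the standard summation by parts (see \cite{PJ,BM}). We state it for arbitrary blocks so that it also serves for batch means.

\begin{lema}\label{block}
Suppose that (i) Assumption \ref{A} holds with $p\ge2$, (ii) $\beta\in(\frac12,1)$, (iii) $C\rho<\mu/2$. Put $\zeta_j=-J^\dagger\eta_j$ and $Q_k=\sum_{j=m}^k\|u_j\|^2$. Then $\E Q_k=o(\sqrt k)$, and for $m\le s\le t$ there are random variables $X_{s,t}\ge0$ with
\[
\Big\|\sum_{j=s}^t(u_j-\zeta_j)\Big\|\le X_{s,t}+K\sum_{j=s}^t\|u_j\|^2,\qquad \E X_{s,t}^2\le Kt^\beta .
\]
\end{lema}

\begin{proof}
Squaring (\ref{u}) and using (\ref{R}) gives, for large $k$,
\[
\E\|u_{k+1}\|^2\le(1-\mu\alpha_k)\E\|u_k\|^2+K\alpha_k^2 .
\]
Lemma \ref{chung}, applied to $\E\|u_k\|^2/\alpha_{k-1}$, yields $\E\|u_k\|^2\lesssim k^{-\beta}$. So $\E Q_k\lesssim k^{1-\beta}=o(\sqrt k)$.

Write $R_j=R(u_j,\xi_j)$. As $J^\dagger$ inverts $J$ on $\T$, (\ref{u}) says that $J(u_j-\zeta_j)=(u_j-u_{j+1})/\alpha_j-R_j$. Hence
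\begin{equation}\label{abel}
J\sum_{j=s}^t(u_j-\zeta_j)=\Big[\frac{u_s}{\alpha_s}-\frac{u_{t+1}}{\alpha_t}
+\sum_{j=s+1}^t\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)u_j\Big]
-\sum_{j=s}^t(R_j-\E_jR_j)-\sum_{j=s}^t\E_jR_j .
\end{equation}
The bracket has $L^2$ norm $\lesssim t^{\beta/2}+\sum_{j\le t}j^{\beta/2-1}\lesssim t^{\beta/2}$. The next sum has orthogonal terms, so its second moment is $\lesssim\E Q_t\lesssim t^\beta$. Finally $\|\E_jR_j\|\le C\|u_j\|^2$. Multiply (\ref{abel}) by $J^\dagger$.
\end{proof}

\begin{thm}\label{average}
Suppose that (i) Assumption \ref{A} holds with $p\ge2$, (ii) $\beta\in(\frac12,1)$, (iii) $x_k\to x^*$ a.s. Then
\begin{equation}\label{Gamma}
\sqrt k\,(\bar x_k-x^*)\xrightarrow{d}\mathcal N(0,\Gamma),\qquad\Gamma=J^\dagger\Sigma(J^\dagger)^T .
\end{equation}
\end{thm}

\begin{proof}
Lemma \ref{block} with $(s,t)=(m,k)$, together with (\ref{loc}), shows that $k^{-1/2}\sum_{j\le k}(x_j-\zeta_j)\to0$ in probability. The $\zeta_j$ are iid and centered with covariance $\Gamma$, so the classical central limit theorem applies.
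\end{proof}

\section{Estimators for the covariance matrices}

Yan and Liu adapt to SDA the plug-in estimator of \cite{CLTZ} and the batch-means estimator of \cite{ZCW}. Their consistency follows quickly from Lemmas \ref{ident} and \ref{block}. The boundedness of $\C$ and of $F(x^*,\xi)$ used in \cite{YL} is not needed.

\subsection{Plug-in method}

Let $P_k$ be the orthogonal projection onto the null space of the constraints active at $x_k$. Let $H_k$ be the sample mean of $\nabla F(x_i,\xi_i)$, and $\Sigma_k$ the sample covariance of $F(x_i,\xi_i)$, over $i\le k$. (Using $x_{i-1}$ in place of $x_i$, as in \cite{YL}, changes nothing below.) Define $\tilde\Sigma_k$ and $\Gamma_k$ by putting $P_k$, $J_k=P_kH_kP_k$ and $\Sigma_k$ in place of $P$, $J$ and $\Sigma$ in (\ref{Sigma}) and (\ref{Gamma}).

\begin{thm}\label{plug}
Suppose that (i) the hypotheses of Theorem \ref{average} hold, (ii) $F(\cdot,\xi)$ is differentiable and $\|\nabla F(x,\xi)-\nabla F(x^*,\xi)\|\le L_2(\xi)\|x-x^*\|$ on $\C$, with $\E L_2(\xi)<\infty$. Then almost surely $\tilde\Sigma_k$ is defined for large $k$, $\tilde\Sigma_k\to\tilde\Sigma$, and $\Gamma_k\to\Gamma$.
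\end{thm}

\begin{proof}
By Lemma \ref{ident}, $P_k=P$ eventually. As $\C$ contains a neighborhood of $0$ in $\T$, calmness gives $\|\nabla F(0,\xi)P\|\le L(\xi)$, and dominated convergence gives $\E[\nabla F(0,\xi)P]=HP$. By Lemma \ref{slln}, the averages over $i\le k$ of
\[
\|\nabla F(x_i,\xi_i)-\nabla F(0,\xi_i)\|\qquad\text{and}\qquad\|F(x_i,\xi_i)-F(0,\xi_i)\|^2
\]
tend to zero a.s. The strong law and the Cauchy--Schwarz inequality then give $J_k\to J$ and $\Sigma_k\to\Sigma$. Eventually $\ip{J_kx}{x}\ge\frac\mu2\|x\|^2$ on $\T$. So the inverses on $\T$ converge, and the integrals converge by dominated convergence.
\end{proof}

\subsection{Batch-means method}

Let $1=a_1<a_2<\cdots$ be integers with $a_\nu=\lfloor c\nu^\tau\rfloor$ for large $\nu$, where $c>0$. For $a_\nu\le i<a_{\nu+1}$ put $t_i=a_\nu$ and $l_i=i-t_i+1$. For a sequence $v=(v_j)$ of vectors define
\[
M_k(v)=\frac1{S_k}\sum_{i=1}^k\Big(\sum_{j=t_i}^iv_j\Big)\Big(\sum_{j=t_i}^iv_j\Big)^T,\qquad S_k=\sum_{i=1}^kl_i .
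\]
The batch-means estimator is $\hat\Gamma_k=M_k\big((x_j-\bar x_k)_j\big)$. The next theorem corresponds to \cite[Theorem 3.3]{YL}, where $\beta>\frac79$ is required.

\begin{thm}\label{batch}
Suppose that (i) the hypotheses of Theorem \ref{average} hold, (ii) $\tau>1/(1-\beta)$. Then $\hat\Gamma_k\to\Gamma$ in probability.
\end{thm}

\begin{proof}
Put $n_k=k^{1-1/\tau}$. Since $a_{\nu+1}-a_\nu\asymp\nu^{\tau-1}$, we have $\max_{i\le k}l_i\lesssim n_k$ and $S_k\asymp kn_k$. Also $n_k=o(k)$, and $k^\beta=o(n_k)$ by (ii). The map $|v|_k=(\tr M_k(v))^{1/2}$ is a seminorm, and by Cauchy--Schwarz
\begin{equation}\label{semi}
\|M_k(v+e)-M_k(v)\|\le2|v|_k|e|_k+|e|_k^2 .
\end{equation}
So it suffices to show that $M_k(\zeta)\to\Gamma$, and that $x-\zeta$ and the constant sequence $\bar x_k$ have seminorms tending to zero. All limits are in probability.

\emph{The noise.} Clearly $\E M_k(\zeta)=\Gamma$. If $\zeta_1$ is bounded, then $\E\|\sum_{j=t_i}^i\zeta_j\|^4\lesssim n_k^2$. Different batches are independent, and $O(kn_k)$ pairs of indices share a batch. So each entry of $M_k(\zeta)$ has variance $\lesssim kn_k^3/S_k^2\asymp n_k/k\to0$. In general, truncate to write $\zeta=\zeta'+\zeta''$, where both sequences are iid and centered, $\zeta'$ is bounded, and $\E|\zeta''|_k^2=\E\|\zeta''_1\|^2$ is arbitrarily small. Then (\ref{semi}) gives $M_k(\zeta)\to\Gamma$.

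\emph{The centering.} The squared seminorm of the constant sequence $\bar x_k$ is $\lesssim n_k\|\bar x_k\|^2$. This tends to zero by Theorem \ref{average}.

\emph{The remainder.} The finitely many $i$ with $t_i<m$ contribute $o(1)$ to $|x-\zeta|_k^2$. Each $j$ lies in $O(n_k)$ of the intervals $[t_i,i]$ with $i\le k$. So on $\Omega_m$, Lemma \ref{block} gives
\[
|x-\zeta|_k^2\lesssim o(1)+\frac1{S_k}\sum_{i\le k,\ t_i\ge m}X_{t_i,i}^2+\frac{n_kQ_k^2}{S_k}.
\]
The middle term has mean $\lesssim k^\beta/n_k\to0$, and the last term is $\lesssim Q_k^2/k\to0$. Now apply (\ref{loc}).
\end{proof}

\section{Examples}

The following examples justify the three corrections listed in the Introduction.

\subsection{Convergence does not follow from Assumption \ref{A}}

Let $x^*=(1,0)^T$ and $\C=x^*+[-3,3]^2$, and let $W$ be rotation by a right angle. Let $\theta$ be a smooth function that equals $1$ near $0$, vanishes on $[1,2]$, and is positive elsewhere. Take
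\[
F(x,\xi)=f(x)=\theta(\|x-x^*\|)(x-x^*)+W(x-x^*).
\]
The only zero of $f$ is $x^*$, and $\ip{f(x)}{x^*-x}<0$ on the boundary of $\C$. So $x^*$ is the unique solution. Assumption \ref{A} holds with $H=I+W$, and $\C$ is bounded. Choose $\alpha_0$ so that $\sum\alpha_k^2\le1$. We have $x_1=0$. By induction the projection is never active and
\[
\|x_k-x^*\|^2=\prod_{j<k}(1+\alpha_j^2)\in[1,e].
\]
Thus (\ref{clt}) fails.

\subsection{The averaged theorem fails for $p=1$}

Let $\beta\in(\frac23,1)$, $1<q<2/(1+\beta)$, $\C=[-1,1]^2$, and
\[
F(x,\xi)=\big(x^{(1)}+\xi^{(1)},\ x^{(2)}+\xi^{(2)}x^{(1)}\big)^T .
\]
Here $\xi^{(1)}$ is a uniform random sign, and $\xi^{(2)}$ is an independent standard symmetric $q$-stable variable. Then $f(x)=x$ and Assumption \ref{A} holds with $p=1$. So Theorems \ref{conv}(b) and \ref{last} apply.

By (\ref{moment}) and the boundedness of $\delta_k$, we have $\E\|u_k\|\lesssim\sqrt{\alpha_k}$. Hence the bracket in (\ref{abel}) has $L^1$ norm $\lesssim t^{\beta/2}$. With (\ref{loc}), this shows that
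\[
\frac1{\sqrt k}\Big(\sum_{j\le k}x_j^{(2)}+\sum_{j\le k}\xi_j^{(2)}x_j^{(1)}\Big)\to0\quad\text{in probability}.
\]
The coordinates $x^{(1)}_j$ depend only on the signs. Given the signs, the second sum is $q$-stable with scale $(\sum_{j\le k}|x_j^{(1)}|^q)^{1/q}$. Choose $\gamma$ with $\beta/2<\gamma<1/q-1/2$. Since $x_j^{(1)}/\sqrt{\alpha_j}\xrightarrow{d}\mathcal N(0,\frac12)$, we have $\Prob(|x_j^{(1)}|<j^{-\gamma})\to0$. So with probability tending to one, at least half of the indices $j\le k$ satisfy $|x_j^{(1)}|\ge k^{-\gamma}$. The scale is then at least $(k/2)^{1/q}k^{-\gamma}$, which grows faster than $\sqrt k$. Therefore $\sqrt k\,\bar x_k$ is not tight.

\subsection{The averaged covariance}

The covariance printed in \cite[Theorem 2.1]{YL} is $PH^\dagger P\Sigma PH^\dagger P$. A transpose is needed when $J$ is not symmetric. Moreover, the identity $PH^\dagger P=(PHP)^\dagger$ used there can fail. For
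\[
H=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix},
\]
its two sides are $P$ and $\frac12P$. Formula (\ref{Gamma}) agrees with \cite{DDJ,Jiang} and, up to the transpose, with the matrix estimated in \cite[Section 3.1]{YL}.

\section{Appendix}

The first lemma is a form of Chung's lemma \cite{Chung}.

\begin{lema}\label{chung}
Let $c>0$ and $b\ge0$. If real numbers $q_k\ge0$ satisfy $q_{k+1}\le(1-c\alpha_k)q_k+\alpha_k(b+o(1))$ for large $k$, then $\limsup q_k\le b/c$.
\end{lema}

\begin{proof}
For $b'>b$ and large $k$ we have $q_{k+1}-b'/c\le(1-c\alpha_k)(q_k-b'/c)$ and $0<c\alpha_k<1$. Iterate, and use $\sum\alpha_k=\infty$.
\end{proof}

\begin{lema}\label{slln}
If $Y_j\ge0$ are iid and integrable, and $c_j\ge0$ are any random variables with $c_j\to0$ a.s., then $k^{-1}\sum_{j\le k}c_jY_j\to0$ a.s.
\end{lema}

\begin{proof}
By the strong law, the upper limit is at most $(\E Y_1)\sup_{j\ge m}c_j$ for every $m$.
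\end{proof}

\end{document}
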